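# Macdonald Polynomials as Eigenvectors of Deformed Random Walks on $GL_n(\mathbb F_q)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis thinning of random transpositions turns the characters of the symmetric group into Jack polynomials. We find a corresponding deformation for the finite general linear group. For every prime power $q$ and real $t>1$, biasing the digits drawn in a random rank one change of a matrix gives a reversible Markov chain on conjugacy classes. The chain is a Gibbs sampler rather than an accept/reject scheme. Its eigenvalues are explicit, and it is diagonalized by products of Macdonald polynomials. The values $t=q$ and $t=q^2$ give random walks on matrices and on symplectic forms. For fixed $q,t$, a class with $\ell$ invariant factors mixes in $\ell+O(1)$ steps, and we find the limit profile from the identity. A companion family joins the walk on conjugacy classes to the tensor product walk on irreducible representations. It ends at a chain whose eigenvectors deform Schur's $Q$-functions.

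## 1. Introduction

Diaconis and Hanlon (1992), building on Hanlon (1992), applied the Metropolis algorithm to random transpositions and obtained Jack polynomials as eigenvectors. The temperature is the Jack parameter. One value gives back the symmetric group and another gives a walk on perfect matchings. Jiang (2015) later found the sharp convergence rate from the identity. The paper of Diaconis and Hanlon ends by suggesting that Schur's $Q$-functions might be deformed in a similar way.

The natural next family is Macdonald's. Diaconis and Ram (2012) set out to extend Hanlon's chain to it. They arrived at an auxiliary variables chain on partitions, which replaces many cycles at once and is not built from a local walk on a group. Meanwhile two walks over $\mathbb F_q$ resemble the two special values of the Jack parameter. They are random transvections (Hildebrand (1992)) and the walk on symplectic forms (He (2020)). Their eigenfunctions involve Macdonald polynomials with parameters $(q,q)$ and $(q,q^2)$; see Green (1955), Bannai, Kawanaka and Song (1990), and He (2022). To our knowledge, no chain has been given for the parameters between or beyond these two.

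This paper constructs one. The guide is the first example of Diaconis and Hanlon, where thinning the walk on the cube produces the Krawtchouk polynomials of an alphabet with $1+\theta$ letters. The temperature has made the size of an alphabet into a real variable. Now a rank one change of a matrix amounts to drawing digits from the residue fields of $\mathbb F_q[x]$. We keep the polynomials over $\mathbb F_q$, but draw the digits as if the field had $t$ elements. The resulting chain $K_t$ is defined in section 2 without symmetric functions.

Section 3 contains the main result. For every prime power $q$ and real $t>1$, the chain $K_t$ has an orthogonal eigenbasis indexed like the irreducible characters of $GL_n(\mathbb F_q)$. It is obtained from Green's formula by replacing Schur functions with Macdonald polynomials. The eigenvalues are

$$t^{-n}\Big(1+\sum_i (t^{\lambda_i}-1)\,q^{1-i}\Big),\qquad |\lambda|\le n .$$

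Section 4 fixes $q,t$ and determines the mixing time from every starting class up to an additive constant. It also gives the limit profile from the identity.

Section 5 identifies $K_q$ and $K_{q^2}$ with walks on matrices and on symplectic forms. It then treats a companion family with a parameter $T\in[-1,1)$. At $T=1/q$ this is the walk on conjugacy classes. At $T=0$ it is the walk of Fulman (2008) on irreducible representations. At $T=-1$, on a smaller state space, its eigenvectors deform the $Q$-functions.

Our chains are not Metropolis chains in the literal sense, and the last one is not the three-cycle chain proposed by Diaconis and Hanlon. The operator that diagonalizes them is Macdonald's, and Diaconis and Ram used the same operator in the power sum basis. What is new is its appearance in rank one changes of matrices for real $t$, and the consequences drawn from this. The stationary laws are built from Hall–Littlewood measures as in Fulman (1999). Markov kernels made from skew Macdonald functions are standard; see Borodin and Corwin (2014).

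## 2. The chain and Hall–Littlewood functions

Fix a prime power $q$ and put $R=\mathbb F_q[x]$. A *prime* is a monic irreducible $f\ne x$, of degree $d(f)$. A *class* $\mu$ assigns a partition $\mu(f)$ to each prime, and has size $\|\mu\|=\sum_f d(f)|\mu(f)|$. The classes of size $n$ are the conjugacy classes of $GL_n(\mathbb F_q)$. A matrix in the class $\mu$ makes $\mathbb F_q^n$ into the module

$$M_\mu=\bigoplus_{f,i}R/(f^{\mu_i(f)}).$$

Let $\ell(\mu)$ be the largest number of parts of any $\mu(f)$. This is the number of invariant factors. The identity class, id, has $\mu(x-1)=(1^n)$.

Fix $t>1$. An *exponent at $f$* is a random integer $J\ge0$ with $\Pr(J\ge j)=t^{-jd(f)}$. It counts the leading zeros in a string of digits, each zero with probability $t^{-d(f)}$. When $t=q$ these are uniform digits from $R/(f)$. One step of $K_t$ from $\mu$ consists of two moves, using independent exponents.

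**Down.** Let $e_{f,i}$ generate the summands of $M_\mu$ and put $v=\sum f^{J_{f,i}}e_{f,i}$. Let $\kappa$ be the class of $M_\mu/Rv$, and let $r=n-\|\kappa\|$.

**Up.** Choose $g=\prod f^{k_f}$ uniformly among monic polynomials of degree $r$ with $g(0)\neq0$. The $f$-primary part of the new module has generators $e_0,e_1,e_2,\dots$ and relations

$$f^{k_f}e_0=0,\qquad f^{\kappa_i(f)}e_i=f^{J'_{f,i}}e_0 .$$

The new module again has dimension $n$.

We use Chapters II and III of Macdonald (1995). Write $(z;T)_m=\prod_{i=0}^{m-1}(1-zT^i)$ and $n(\lambda)=\sum(i-1)\lambda_i$. Let $m_i(\lambda)$ count the parts equal to $i$. The Hall–Littlewood functions with parameter $T$ are $P_\lambda$ and $Q_\lambda=B_\lambda P_\lambda$, where $B_\lambda=\prod_i(T;T)_{m_i(\lambda)}$. They satisfy

$$P_\lambda(1,X)=\sum_\kappa\psi_{\lambda/\kappa}P_\kappa(X),\qquad Q_{(k)}P_\kappa=\sum_{|\lambda/\kappa|=k}\varphi_{\lambda/\kappa}P_\lambda,\qquad B_\lambda\psi_{\lambda/\kappa}=B_\kappa\varphi_{\lambda/\kappa}. \tag{2.1}$$

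The coefficients vanish unless $\lambda/\kappa$ is a horizontal strip. In that case $\varphi_{\lambda/\kappa}$ is the product of $1-T^{m_i(\lambda)}$ over the $i$ with $m_i(\lambda)>m_i(\kappa)$. Likewise $\psi_{\lambda/\kappa}$ is the product of $1-T^{m_i(\kappa)}$ over the $i$ with $m_i(\kappa)>m_i(\lambda)$. If $\lambda$ has $l$ parts, then

$$Q_\lambda(1,T,\dots,T^{k-1})=T^{n(\lambda)}\prod_{i=0}^{l-1}(1-T^{k-i}). \tag{2.2}$$

Let $h^\lambda_{\kappa\nu}$ be the coefficient of $P_\lambda$ in $P_\kappa P_\nu$. Take a module of type $\lambda$ over a discrete valuation ring with $q_0$ residues, and put $T=1/q_0$. The number of its submodules of type $\nu$ and cotype $\kappa$, and the number of its automorphisms, are respectively

$$q_0^{\,n(\lambda)-n(\kappa)-n(\nu)}h^\lambda_{\kappa\nu}\qquad\text{and}\qquad q_0^{\,|\lambda|+2n(\lambda)}B_\lambda . \tag{2.3}$$

It is convenient to treat two families together:

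$$\text{(I)}\ \ 0<T<1,\ (a,b)=(T,1/q);\qquad\qquad \text{(II)}\ \ -1<T<1,\ (a,b)=(1/q,T).$$

In both cases

$$(1-a^r)(1-b^r)=(1-T^r)(1-q^{-r}). \tag{2.4}$$

Give each prime an alphabet $X_f$ and the parameter $T_f=T^{d(f)}$. Let $\mathcal B$ be the complex polynomial algebra in the power sums $p_k(X_f)$, which have degree $kd(f)$. For classes, $P_\mu,B_\mu,\varphi,\psi$ denote products over the primes. The $P_\mu$ form an orthogonal basis of $\mathcal B$, with $\langle P_\mu,P_\mu\rangle=1/B_\mu$. In this scalar product the generators are orthogonal, and $p_k(X_f)$ has squared norm $k/(1-T_f^k)$.

Put $p_r=\sum_{d(f)\mid r}d(f)\,p_{r/d(f)}(X_f)$, and note that $\sum_{d(f)\mid r}d(f)=q^r-1$. Define $\gamma_r$ by

$$\Gamma(z)=\sum_r\gamma_rz^r=\prod_f\sum_kQ_{(k)}(X_f)z^{kd(f)}=\exp\sum_{r\ge1}(1-T^r)\frac{p_rz^r}{r}.$$

Let $\varepsilon$ evaluate $X_f$ at $(1,a^{d(f)},a^{2d(f)},\dots)$. Then $\varepsilon(P_\mu)>0$ by (2.1). By (2.4), $\varepsilon(\Gamma(z))=(1-bqz)/(1-qz)$. So $Z_r=\varepsilon(\gamma_r)$ equals $(1-b)q^r$ for $r\ge1$, and $Z_0=1$.

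Write $\widehat F=F/\varepsilon(F)$, and identify a measure $m$ on classes with the element $\sum m(\mu)\widehat P_\mu$. Let $D$ be the homomorphism that replaces each $X_f$ by $(1,a^{d(f)}X_f)$. It satisfies $\varepsilon D=\varepsilon$. For $F$ of degree $n$ define

$$KF=\sum_{r=0}^n\widehat\gamma_r\,(DF)_{n-r}, \tag{2.5}$$

where the subscript selects a homogeneous component. By (2.1), $K$ is the Markov chain obtained by composing the stochastic kernels

$$K^{\downarrow}(\mu,\kappa)=a^{\|\kappa\|}\psi_{\mu/\kappa}\frac{\varepsilon(P_\kappa)}{\varepsilon(P_\mu)},\qquad K^{\uparrow}(\kappa,\nu)=\frac{\varphi_{\nu/\kappa}}{Z_{n-\|\kappa\|}}\frac{\varepsilon(P_\nu)}{\varepsilon(P_\kappa)}. \tag{2.6}$$

**LEMMA 1.** *In cases (I) and (II), $K$ is reversible with respect to*

$$\pi_n(\mu)=B_\mu\,\varepsilon(P_\mu)^2/W_n,\qquad W_n=q^n(b;a)_n/(a;a)_n .$$

*Under $\pi_n(\mu)K^\downarrow(\mu,\kappa)$, the conditional law of $\mu$ given $\kappa$ is $K^\uparrow(\kappa,\cdot)$.*

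PROOF. By (2.1), $\pi_n(\mu)K^\downarrow(\mu,\kappa)$ is a function of $\kappa$ times $\varphi_{\mu/\kappa}\varepsilon(P_\mu)$. This gives the conditional law, and hence reversibility. The Cauchy identity and (2.4) give

$$\sum_\mu B_\mu\varepsilon(P_\mu)^2z^{\|\mu\|}=\exp\sum_r\frac{(qz)^r(1-b^r)}{r(1-a^r)}=\frac{(bqz;a)_\infty}{(qz;a)_\infty}.$$

The $q$-binomial theorem now gives $W_n$. $\square$

**LEMMA 2.** *In case (I) with $T=1/t$, the moves Down and Up have the kernels (2.6). Thus $K=K_t$, and*

$$\pi_n(\mu)\ \propto\ \prod_f T_f^{\,2n(\mu(f))}/B_{\mu(f)}.$$

*This is proportional to the size of the conjugacy class, with $q$ replaced by $t$ in the formula for it.*

PROOF. Here $Z_r=q^r-q^{r-1}$ is the number of choices of $g$ when $r\geq1$. So we may work at one prime, with $k=k_f$ given, and write $T$ for $T_f$. By (2.2), $\varepsilon(P_\lambda)=T^{n(\lambda)}/B_\lambda$, which gives the formula for $\pi_n$.

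In either move, the nonzero entries of the presentation matrix form a tree on its rows and columns. Every nonzero minor is therefore a single power of $f$, up to sign. So the resulting partition depends only on the exponents, and not on the ring. Its law is polynomial in $T$. It is thus enough to check the claim when $T=1/q_0$, over a ring with $q_0$ residues. After rescaling generators by units, the exponents are then the valuations of uniform elements.

For Down, $v$ is uniform in a module of type $\mu$. A cyclic submodule of length $k\ge1$ has $q_0^k(1-T)$ generators, and $Q_{(k)}=(1-T)P_{(k)}$. By (2.3), the quotient has type $\kappa$ with probability $\varphi_{\mu/\kappa}T^{|\kappa|+n(\kappa)-n(\mu)}$. This also holds for $k=0$, and it agrees with (2.6).

For Up, we choose a uniform element of $\mathrm{Ext}(N,C)$, where $N$ has type $\kappa$ and $C$ is cyclic of length $k$. Since $|\mathrm{Ext}(N,C)|=|\mathrm{Hom}(N,C)|$, the formula of Riedtmann (1994) gives the probability that the middle term is isomorphic to $L$. It is the number of submodules of $L$ of type $(k)$ and cotype $\kappa$, times $|\mathrm{Aut}\,N||\mathrm{Aut}\,C|/|\mathrm{Aut}\,L|$. If $L$ has type $\nu$, then by (2.3) this equals $\varphi_{\nu/\kappa}T^{n(\nu)-n(\kappa)}B_\kappa/B_\nu$, as required. $\square$

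## 3. Eigen analysis

Let $\mathcal P_\lambda(Y;a,b)$ be the Macdonald polynomial with parameters $(a,b)$; see Macdonald (1995, Chapter VI). These are orthogonal for the scalar product in which $p_k$ has squared norm $k(1-a^k)/(1-b^k)$. We need one more fact about them. For a symmetric function $F$, let $\eta F$ be the constant term in $z$ of

$$\exp\Big(\sum_r(1-b^r)\frac{p_r(Y)z^r}{r}\Big)\cdot F\big|_{p_r(Y)\to p_r(Y)+(a^{-r}-1)z^{-r}} .$$

Then

$$\eta\,\mathcal P_\lambda=\Big(1+(1-b)\sum_i(a^{-\lambda_i}-1)b^{i-1}\Big)\mathcal P_\lambda . \tag{3.1}$$

This is Macdonald's first difference operator in the form given by Awata, Matsuo, Odake and Shiraishi (1995). We have also used the invariance of $\mathcal P_\lambda$ under $(a,b)\to(1/a,1/b)$.

Following Green, identify characters of the groups $\mathbb F_{q^r}^*$ by means of the norm maps. Let $\xi$ run over their Frobenius orbits, with $d(\xi)$ the size of the orbit and $1$ the trivial orbit. For $u\in\mathbb F_{q^r}^*$ with minimal polynomial $f$, put $g_u=p_{r/d(f)}(X_f)$. Define alphabets $Y_\xi$ by

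$$p_k(Y_\xi)=\frac{1-T^r}{1-b^r}\sum_{u\in\mathbb F_{q^r}^*}\xi(u)\,g_u,\qquad r=kd(\xi).$$

Any member of the orbit may be used in this sum.

**THEOREM 1.** *Let $q$ be a prime power, and let $K$ be as in case (I) or (II). Let $\boldsymbol\lambda$ assign a partition to each orbit, with $\sum d(\xi)|\boldsymbol\lambda(\xi)|=n$. Expand*

$$S_{\boldsymbol\lambda}=\prod_\xi\mathcal P_{\boldsymbol\lambda(\xi)}\big(Y_\xi;a^{d(\xi)},b^{d(\xi)}\big)=\sum_\mu C(\boldsymbol\lambda,\mu)P_\mu . \tag{3.2}$$

*The vectors $\mu\mapsto C(\boldsymbol\lambda,\mu)\varepsilon(P_\mu)$ form a basis of left eigenvectors of $K$, orthogonal in $L^2(1/\pi_n)$. With $\lambda=\boldsymbol\lambda(1)$, the eigenvalue is*

$$\beta_\lambda=a^n\Big(1+\sum_i(a^{-\lambda_i}-1)b^{i-1}\Big). \tag{3.3}$$

*For $K_t$, take $a=1/t$ and $b=1/q$.*

EXAMPLE. Take $q=n=2$ and $T=1/t$. The classes are the identity, the transvections and the elements of order three. The two moves give

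$$K_t=\begin{pmatrix}T+T^2-T^3&(1-T)(1-T^2)&0\\ T^2(1-T)&T^2+T(1-T)^2+\frac{1-T}2&\frac{1-T}2\\ 0&\frac{1-T^2}2&\frac{1+T^2}2\end{pmatrix}.$$

The eigenvalues and left eigenvectors are as follows.

| $\lambda$ | $(2)$ | $(1,1)$ | $\varnothing$ |
|---|---|---|---|
| $\beta_\lambda$ | $1$ | $(3T-T^2)/2$ | $T^2$ |
| eigenvector | $(T^2,\,1-T^2,\,1-T)$ | $(2T,\,1-2T,\,-1)$ | $(T,\,-1-T,\,1)$ |

At $t=2$ these are proportional to the characters of $GL_2(\mathbb F_2)=S_3$, weighted by class sizes.

PROOF OF THEOREM 1. First we treat orthogonality. For $u,u'\in\mathbb F_{q^r}^*$,

$$\langle g_u,g_{u'}\rangle=\frac{\#\{0\le j<r:\ u'=u^{q^j}\}}{1-T^r}.$$

By orthogonality of characters, the $p_k(Y_\xi)$ with $kd(\xi)=r$ are mutually orthogonal. By (2.4), their squared norms are

$$\frac{k(q^r-1)(1-T^r)}{(1-b^r)^2}=q^r\,k\,\frac{1-a^r}{1-b^r}.$$

They are as numerous as the generators $p_{r/d(f)}(X_f)$ of degree $r$, so they freely generate $\mathcal B$. In degree $n$, the scalar product of $\mathcal B$ is thus $q^n$ times the tensor product of Macdonald's scalar products with parameters $(a^{d(\xi)},b^{d(\xi)})$. Hence the $S_{\boldsymbol\lambda}$ are an orthogonal basis. Under our identification of measures with elements of $\mathcal B$, the scalar product of $L^2(1/\pi_n)$ is $W_n\langle\cdot,\cdot\rangle$.

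Next we compute $K$. Let $\tau_y$ adjoin the variable $y^{d(f)}$ to each $X_f$, and write $\tau_y=\sum_r y^rD_r$. If $F$ has degree $n$, then $(DF)_{n-r}=a^{n-r}D_rF$. So (2.5) becomes

$$K=a^n\Big(1+\frac1{1-b}\sum_{r\ge1}(aq)^{-r}\gamma_rD_r\Big)=a^n\,\frac{E-b}{1-b}, \tag{3.4}$$

where $E$ is the constant term in $z$ of $\Gamma(z)\,\tau_{1/(aqz)}$.

The map $\tau_y$ adds $y^r$ to each $g_u$ of degree $r$. It therefore fixes $p_k(Y_\xi)$ when $\xi\ne1$. To $p_r(Y_1)$ it adds

$$\frac{(1-T^r)(q^r-1)}{1-b^r}\,y^r=(1-a^r)(qy)^r .$$

At $y=1/(aqz)$ this is $(a^{-r}-1)z^{-r}$. Also $\Gamma(z)=\exp\sum(1-b^r)p_r(Y_1)z^r/r$. So $E$ acts as $\eta$ on the alphabet $Y_1$ and leaves the other alphabets alone. Now (3.1) and (3.4) give (3.3). $\square$

REMARKS. 1. At $t=q$ the factors in (3.2) are Schur functions. Then (3.2) is Green's formula for the characters, up to normalization and transposition of the labels (Macdonald (1995, Chapter IV)). For general $t$, the eigenvalue depends only on the factor at $\xi=1$. The other factors are a natural choice of basis within the eigenspaces.

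2. The determinant can be controlled as well. For $c\in\mathbb F_q^*$, modify $K_t$ when $r\ge1$ by conditioning $g(0)$ so that the determinant is multiplied by $c$. The new chain has the same eigenvectors, with eigenvalues

$$t^{-n}\Big(1+\sum_{d(\xi)=1}\xi(c)^{-1}\sum_i(t^{\boldsymbol\lambda(\xi)_i}-1)q^{1-i}\Big).$$

To see this, let $\sigma_\xi P_\mu=\xi(\det\mu)P_\mu$ for a character $\xi$ of $\mathbb F_q^*$. This is an automorphism of $\mathcal B$ taking $Y_{\xi'}$ to $Y_{\xi\xi'}$. By Fourier inversion, the new chain is $t^{-n}+\sum_\xi\xi(c)^{-1}(\sigma_\xi K_t\sigma_\xi^{-1}-t^{-n})$. By section 5.1, the case $c=1$, $t=q$ is random transvections with holding.

3. For $|\lambda|=n$, the numbers (3.3) are those of Diaconis and Ram (2012) with holding probability $a^n$ added. Their section 4 shows how Macdonald's operator degenerates to Hanlon's chain. For us that limit is only formal, since $q$ is a prime power.

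## 4. Rates of convergence

In this section $q$ and $t$ are fixed, $T=1/t$, and $\|\cdot\|_{TV}$ is total variation distance.

**THEOREM 2.** *There are constants $C$ and $\rho<1$, depending only on $q$ and $t$, such that for every $n$, every class $\mu$ of size $n$ and every integer $c\ge0$,*

$$\|K_t^{\ell(\mu)+c}(\mu,\cdot)-\pi_n\|_{TV}\le C\rho^c .$$

*If $c\le\ell(\mu)$, then also*

$$\|K_t^{\ell(\mu)-c}(\mu,\cdot)-\pi_n\|_{TV}\ge1-C\rho^c .$$

To describe the window at the identity, put

$$\varpi(l)=\frac{(q^{-1};T)_\infty\;q^{-l}\,T^{l(l-1)}}{(T;T)_l\,(q^{-1};T)_l},\qquad R_c(m)=\frac{(T;T)_\infty\;T^{m(m+c)}}{(T;T)_m\,(T;T)_{m+c}},$$

with $R_c(m)=0$ if $m+c<0$.

**THEOREM 3.** *For each fixed integer $c$,*

$$\lim_{n\to\infty}\|K_t^{n+c}(\mathrm{id},\cdot)-\pi_n\|_{TV}=\sum_{l\ge0}\varpi(l)\Big(1-\sum_{m=0}^{l}R_c(m)\Big(\frac qt\Big)^m\prod_{i=0}^{m-1}(t^l-t^i)\Big)_+ .$$

The proofs use the fact that $D$ is a homomorphism. A *pile state* consists of a class $\kappa$, called the core, and finitely many piles of sizes $s_j\ge0$. Its *image* is $\widehat P_\kappa\prod_j\widehat\gamma_{s_j}$, which is a probability measure by (2.1). The next two lemmas hold in both cases (I) and (II), provided $T\ge0$.

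**LEMMA 3.** *There are probability distributions $w(s,\cdot)$ on $\{0,\dots,s\}$ with the following properties. First, $w(s,0)\ge1-a$, and $w(s,\cdot)$ converges in total variation as $s\to\infty$. Second, applying $K$ to the image of a pile state gives the expected image after the following step. The core moves by $K^\downarrow$. Independently, each pile of size $s$ shrinks to a size drawn from $w(s,\cdot)$. Everything removed forms one new pile.*

PROOF. We have

$$D\Gamma(z)=\Gamma(az)\,\frac{(1-z)(1-qTz)}{(1-qz)(1-Tz)}.$$

Use $T/q=ab$ and (2.4) to expand the second factor. This gives $D\widehat\gamma_s=\sum_iw(s,i)\widehat\gamma_i$, where $w(s,s)=a^s$ and, for $0<i<s$ and $s\geq1$ respectively,

$$w(s,i)=a^i(1-a)(1-b)\frac{1-(ab)^{s-i}}{1-ab},\qquad w(s,0)=(1-a)\frac{1-(ab)^s}{1-ab}.$$

The limits as $s\to\infty$ sum to one, which gives convergence in total variation. The second assertion follows from (2.5), since $D$ is multiplicative. $\square$

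Label each pile by the step $j$ at which it was made. Take independent uniform variables $U_{j,k}$ on $[0,1]$ for all integers $j<k$, independent of the core. By Lemma 3 we may arrange that pile $j$ is emptied at step $k$ whenever $U_{j,k}>a$. Let $A_k$ count the $j<k$ such that $U_{j,i}\le a$ for all $j<i\le k$. After step $k$ there are at most $A_k+1$ nonempty piles. Call step $k$ *clean* if $A_k=0$.

**LEMMA 4.** *There are constants $C$ and $\rho<1$, depending only on $a$, such that $L$ given consecutive steps contain no clean step with probability at most $C\rho^L$.*

PROOF. Given the past, $A_{k+1}$ is binomial with parameters $A_k+1$ and $a$. Also $\mathbb EA_k=a/(1-a)=:A_*$. Put $B=(1-a)^{-A_*-1}$. For $A\ge1$,

$$\mathbb E\big[(A_{k+1}+B)\mathbf 1_{A_{k+1}\ge1}\mid A_k=A\big]=a(A+1)+B-B(1-a)^{A+1}.$$

This is less than $A+B$. For $A>A_*$ the reason is that $a(A+1)<A$. For $A\le A_*$ the reason is that $B(1-a)^{A+1}\ge1$. The ratio to $A+B$ tends to $a$ as $A\to\infty$, so it is bounded by some $\rho<1$. Now iterate. $\square$

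By (3.3), all eigenvalues are positive when $T\geq 0$. The eigenvalue $1$ is simple, since $\sum(a^{-\lambda_i}-1)\le a^{-|\lambda|}-1$, with equality only if $\lambda$ has at most one part. A *reference chain* of mass $N$ is a pile chain with empty core, started from a single pile of size $N$ at a negative time. As the starting time recedes, its expected image at any fixed time tends to $\pi_N$. All bounds below are uniform in the starting time.

PROOF OF THEOREM 2. Start a pile chain at time $0$ with core $\mu$ and no piles. The probability that the core is empty after $k\ge\ell(\mu)$ steps is the constant term of $D^k\widehat P_\mu$. By (2.2) this is

$$\prod_f\prod_{i=0}^{l_f-1}(1-T_f^{k-i}),$$

where $l_f$ is the number of parts of $\mu(f)$. There are at most $q^d$ primes of degree $d$. So at time $\ell(\mu)+j$ the core is nonempty with probability at most

$$\min\Big\{1,\ \frac1{1-T}\sum_{d\ge1}(qT^{j+1})^d\Big\}\le C'T^j .$$

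Run a reference chain of mass $n$ with the same $U_{j,k}$. At the first clean step after the core is empty, both chains consist of one pile of size $n$. From then on they may move together. Taking $j=\lfloor c/2\rfloor$ and applying Lemma 4 to the remaining steps gives the upper bound.

For the lower bound, Down removes a horizontal strip at each prime, and Up only adds boxes. So after $\ell(\mu)-c$ steps the class has $\ell\ge c$. On the other hand, the image of a reference chain at time $k$ is supported on classes with $\ell\le A_k+1$. For $c\geq 2$, the event $A_k+1\ge c$ requires some $j\le k-c+1$ to be counted in $A_k$. Hence $\pi_n(\ell\ge c)\le T^{c-1}/(1-T)$. $\square$

PROOF OF THEOREM 3. Put $k=n+c$, and let $e_m=P_{(1^m)}(X_{x-1})$ be the elementary symmetric function. Since $De_m=T^me_m+T^{m-1}e_{m-1}$, the core started at id is always of the form $(1^m)$. At each step $m$ stays fixed with probability $T^m$, and otherwise drops by one.

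When $1/T$ is a prime power, this is the codimension of the span of successive uniform vectors. Both sides of the following formula are rational in $T$, so it holds for all $T$:

$$\Pr(m_k=m)=\frac{T^{m(m+c)}(T;T)_n(T;T)_k}{(T;T)_m(T;T)_{n-m}(T;T)_{m+c}}\ \longrightarrow\ R_c(m).$$

The limits sum to one by the Durfee rectangle identity. We claim that

$$\Big\|K_t^k(\mathrm{id},\cdot)-\sum_m\Pr(m_k=m)\,\widehat e_m\,\pi_{n-m}\Big\|_{TV}\to0 . \tag{4.1}$$

Fix $m$ and $L$, and condition on a path of the core with $m_k=m$. Compare the piles with a reference chain of mass $N=n-m$ using the same $U_{j,k}$. Except with probability $C\rho^L$, one of the last $L$ steps is clean. After the first such step each chain has one pile, of size between $N-L$ and $N$.

From then on, give the same outcome to older piles of equal size, and couple the outcomes of the two newest piles optimally. Recall that $w(s,\cdot)$ converges. By induction over these at most $L$ steps, the older piles have tight sizes and agree with probability tending to one, while both newest piles have size $N-O(1)$ in probability. At time $k$ the total masses are equal, so the newest piles agree too.

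Multiplication by $\widehat e_m$ is a Markov kernel and does not increase distances. Letting $n\to\infty$ and then $L\to\infty$ proves (4.1).

Next we find the density of $\widehat e_m\pi_{n-m}$ with respect to $\pi_n$. As an element of $\mathcal B$,

$$\pi_N=W_N^{-1}\sum_{\|\mu\|=N}\Big(\prod_fT_f^{\,n(\mu(f))}\Big)P_\mu .$$

Let $\lambda=\mu(x-1)$ have $l$ parts. The density at $\mu$ is

$$\frac{W_n}{W_{n-m}\,\varepsilon(e_m)}\sum_\kappa h^\lambda_{\kappa,(1^m)}T^{n(\kappa)-n(\lambda)} .$$

By (2.3), for prime powers $t$ the sum is $t^{\binom m2}$ times the number of $m$-dimensional subspaces of an $l$-dimensional socle. The resulting identity is rational in $t$, so it holds for all $t$. Since $\varepsilon(e_m)=T^{\binom m2}/(T;T)_m$, the density equals

$$\frac{W_n}{W_{n-m}}\,t^{-m}\prod_{i=0}^{m-1}(t^l-t^i). \tag{4.2}$$

It depends only on $l$ and vanishes for $m>l$. Also $W_n/W_{n-m}\to q^m$.

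It remains to find the limit law of $l$ under $\pi_n$. The generating function of the $W_n$ is $(z;T)_\infty/(qz;T)_\infty$. The prime $x-1$ contributes the factor $1/(z;T)_\infty$ to it. Comparing coefficients at the dominant simple pole $z=1/q$ gives

$$\pi_n(\mu(x-1)=\lambda)\to(q^{-1};T)_\infty\,q^{-|\lambda|}\,T^{2n(\lambda)}/B_\lambda .$$

The limit is a probability distribution. To sum it over $\lambda$ with $l$ parts, remove the first column of $\lambda$ and use (2.2) and the Cauchy identity:

$$\sum_{\lambda\text{ with }l\text{ parts}}\frac{z^{|\lambda|}T^{2n(\lambda)}}{B_\lambda}=\frac{z^lT^{l(l-1)}}{(T;T)_l}\sum_\nu z^{|\nu|}P_\nu(1,T,\dots)\,Q_\nu(1,\dots,T^{l-1})=\frac{z^lT^{l(l-1)}}{(T;T)_l\,(z;T)_l}.$$

So the law of $l$ tends to $\varpi$. Total variation distance is the $\pi_n$-expectation of $(1-\text{density})_+$, which is bounded. The theorem now follows from (4.1) and (4.2). $\square$

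REMARKS. 1. Formula (4.1) says that the chain is close to a stationary class with an identity block planted in it. The analogous picture for random transpositions, with planted fixed points, is due to Jain and Sawhney (2024).

2. In case (II) with $0\le T<1$, the core started at id is the same death chain, with $a$ in place of $T$. It is empty after $n+j$ steps with probability $\prod_{i=j+1}^{n+j}(1-a^i)$. So both bounds of Theorem 2 hold at $\mu=\mathrm{id}$ for these chains too.

## 5. Symplectic forms, representations and $Q$-functions

### 5.1 The classical values of $t$

Consider two walks. In each, a uniform vector $v$ is chosen first, with $v=0$ allowed.

The first walk is on $GL_n(\mathbb F_q)$. It replaces $A$ by $A+v\alpha$, where the linear functional $\alpha$ is uniform subject to the result being invertible.

The second walk is on the nondegenerate alternating forms $\omega$ on $V=\mathbb F_q^{2n}$. Fix one such form $\omega_0$. The walk keeps the restriction of $\omega$ to the kernel of $\omega_0(v,\cdot)$, and resamples $\omega$ uniformly given this restriction. Write $\omega(u,u')=\omega_0(Au,u')$. The move is then

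$$A'u=Au+\omega_0(v,u)w-\omega_0(w,u)v, \tag{5.1}$$

with $w$ uniform subject to $A'$ being invertible.

The operator $A$ makes $V$ an $R$-module. It carries the nondegenerate alternating pairing $\sum_i\omega_0(A^iu,u')x^{-i-1}$, with values in $\mathbb F_q(x)/R$. Such a module is an orthogonal sum of hyperbolic planes $(R/f^k)^2$. So $V\cong M_\mu\oplus M_\mu$, and $\mu$ determines the orbit of $\omega$ under $Sp(\omega_0)$. Call $\mu$ the class of $\omega$. The same classification applies when $\omega$ is degenerate, with $f=x$ allowed.

**THEOREM 4.** *For every prime power $q$, the class of the first walk evolves by $K_q$, and the class of the second evolves by $K_{q^2}$.*

PROOF. Given $(A,v)$, call the affine space of all candidates $A'$, invertible or not, the *fibre*. We check three statements.

(i) The uniform distribution induces $\pi_n$ on classes.

(ii) The pair $(A,v)$ determines a class $\kappa$ that is constant on the fibre. Given $A$, it has law $K^\downarrow(\mu,\cdot)$.

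(iii) The class $\kappa$ determines $v$ and the fibre up to the action of $GL_n$, respectively $Sp(\omega_0)$.

These suffice. By (iii), the law of the new class given $(A,v)$ depends only on $\kappa$. Resampling in the fibre preserves the uniform law on pairs. So this law is the conditional law of $\mu$ given $\kappa$, which is $K^\uparrow$ by (i), (ii) and Lemma 1.

*Matrices.* Statement (i) is Lemma 2. Let $W=Rv$ have dimension $r$. Neither $W$ nor the quotient module changes along the fibre. Taking $\kappa$ to be the class of the quotient gives (ii).

For (iii) we use pole placement, as in Brunovský (1970). The case $r=0$ is clear. Otherwise let $\zeta\in W^*$ vanish on $v,\dots,A^{r-2}v$, with $\zeta(A^{r-1}v)=1$. Choose $\alpha$ equal to $-\zeta A^r$ on $W$. The functionals $\zeta,\zeta A,\dots,\zeta A^{r-1}$ form a basis of $W^*$. The matrix $A'=A+v\alpha$ shifts each to the next and kills the last. So $A'$ is nilpotent on $W$, with cyclic vector $v$, and it is invertible on the quotient. By Fitting's lemma the module is $R/(x^r)\oplus M_\kappa$, with $v$ generating the first summand. This proves (iii).

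*Forms.* For (i), work at a prime with $q_0$ residues, where the type is $\lambda$. Let $k=\lambda_1$ have multiplicity $m$. There are $q_0^{2|\lambda|}(1-q_0^{-2m})$ elements of order $f^k$. Each has $q_0^{2|\lambda|-k}$ partners with a prescribed pairing of order $f^k$. Splitting off the resulting plane and using induction shows that the stabilizer has order

$$q_0^{\,3|\lambda|+4n(\lambda)}B_\lambda\big|_{T=q_0^{-2}} .$$

This gives (i), in agreement with Bannai, Kawanaka and Song (1990).

For (ii), the submodule $W=Rv$ is isotropic. By (5.1), neither $W$ nor the module $W^\perp/W$ changes along the fibre. Let $\kappa$ be the class of $W^\perp/W$. In each hyperbolic plane, $SL_2(R/f^k)$ moves the component of $v$ to $(f^J,0)$. Here $\Pr(J\ge j)=q^{-2jd(f)}$ for $j\le k$, independently over the planes. Then $W^\perp/W$ is the sum of $M_\mu/Rv$ and its dual. This is the move Down with $t=q^2$.

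For (iii), note that (5.1) reduces on $W$ to $A'=A-v\,\omega_0(w,\cdot)$. As above, choose $w$ so that $A'$ is nilpotent on $W$. By duality it is nilpotent on $V/W^\perp$. Fitting's decomposition is orthogonal, and its invertible part is isomorphic to $W^\perp/W$. The nilpotent part has dimension $2r$ and contains $v$, of order $x^r$. So it is a single hyperbolic plane $(R/x^r)^2$. The group $SL_2(R/x^r)$ is transitive on its elements of order $x^r$, which proves (iii). $\square$

The supports of the kernels (2.6) do not depend on $t$. So every $K_t$ lifts to a chain on matrices that makes changes of rank at most one. Draw $\kappa$ and $\nu$ from (2.6), choose $v$ uniformly among vectors with quotient $\kappa$, and choose $A'$ uniformly among matrices of class $\nu$ in the fibre.

### 5.2 The companion family

Now take case (II). By Theorem 1, the eigenvalues are

$$q^{-n}\Big(1+\sum_i(q^{\lambda_i}-1)T^{i-1}\Big). \tag{5.2}$$

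There are as many orbits $\xi$ of size $d$ as primes of degree $d$. Fix a bijection between them that preserves $d$. Classes then also label the irreducible characters $\chi^\mu$ of $GL_n(\mathbb F_q)$. We use the convention of Macdonald (1995, Chapter IV), in which the trivial character is a column.

Call a class, or a label $\boldsymbol\lambda$, *strict* if its partitions are empty in even degree and have distinct parts in odd degree.

**THEOREM 5.** *Let $K$ be the chain of case (II).*

(a) *At $T=1/q$, it is $K_q$.*

(b) *At $T=0$, it is the tensor product walk*

$$K(\mu,\nu)=\frac{\chi^\nu(1)}{q^n\chi^\mu(1)}\,\langle\chi^\mu\chi^{\mathrm{perm}},\chi^\nu\rangle ,$$

*where $\chi^{\mathrm{perm}}$ is the permutation character on $\mathbb F_q^n$.*

(c) *At $T=-1$, the formulas (2.6) define a reversible chain on strict classes. The $S_{\boldsymbol\lambda}$ with $\boldsymbol\lambda$ strict give a basis of left eigenvectors, with eigenvalues (5.2). Their factors $\mathcal P_\lambda(Y;a,-1)$ are polynomials in the odd power sums, and at $a=0$ they reduce to Schur's $Q$-functions up to scale.*

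PROOF. In (a), cases (I) and (II) coincide.

For (b), we use the branching rule of Zelevinsky (1981, section 13). The irreducible characters of the stabilizer of a nonzero vector are indexed by labels $\kappa$ with $\|\kappa\|\le n-1$. The restriction of $\chi^\mu$ is the sum, without multiplicity, of those $\kappa$ for which every $\mu(\xi)/\kappa(\xi)$ is a horizontal strip.

Apply Frobenius reciprocity, and include the zero vector. Then $\langle\chi^\mu\chi^{\mathrm{perm}},\chi^\nu\rangle$ counts the $\kappa$ with $\|\kappa\|\le n$ that can be reached from both $\mu$ and $\nu$ by removing horizontal strips. At $T=0$ we have $\varphi=\psi=1$ on such strips, and $a^{\|\kappa\|}/Z_{n-\|\kappa\|}=q^{-n}$. Finally, $\varepsilon(P_\mu)$ is a product of principally specialized Schur functions. By the hook formula it is a constant times $\chi^\mu(1)$. So (2.6) gives (b).

For (c), the coefficients $\varphi,\psi$ remain nonnegative at $T=-1$. Their product formulas show that a move from a strict class to any other kind has weight zero. Indeed, a repeated part produces a factor $1-T_f^2=0$, and a prime of even degree has $T_f=1$. On strict classes $B_\mu$ and $\varepsilon(P_\mu)$ are positive, so the proof of reversibility is unchanged. The corresponding $P_\mu$ span the algebra generated by the generators of odd degree (Macdonald (1995, III.8)).

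Put $c_\lambda=\prod_{s\in\lambda}(1-a^{\mathrm{arm}(s)}b^{\mathrm{leg}(s)+1})$. The product $c_\lambda\mathcal P_\lambda$ is a polynomial in $a$, $b$ and the $(1-b^r)p_r$; see Macdonald (1995, VI.8) and Knop (1997). If $\lambda$ has distinct parts, every cell with arm $0$ has leg $0$. Then $c_\lambda\ne0$ at $b=-1$ for $0\le a<1$. So $\mathcal P_\lambda(Y;a,-1)$ is defined and involves only odd power sums. At $a=0$ it is the Hall–Littlewood function with parameter $-1$, which is Schur's function.

These polynomials are unitriangular in the monomial basis, hence independent. In each degree they are as numerous as the partitions into odd parts. So the $S_{\boldsymbol\lambda}$ with $\boldsymbol\lambda$ strict form a basis of the required space. The eigenvalue equation passes to the limit $T\to-1$ by (3.4). $\square$

Two questions remain open. One is to find a literal Metropolis chain with Macdonald eigenvectors. The other is whether the table (3.2), for real $t\ge q$, is the character table of a hypergroup, as it is at $t=q$. Ross and Xu (1994) proved the corresponding statement for the Metropolis chain on the cube.
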